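\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Tt}{\mathrm{T}_2}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\title{A Sharp Threshold for Subpolynomial-Query Sampling\\ under Talagrand's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
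We prove a phase transition in the number of gradient queries needed to sample from $\pi\propto\e^{-V}$ on $\R^d$, given a global minimizer of $V$. Suppose that $-\lambda I\preceq\nabla^2V\preceq\beta I$ and that $\pi$ satisfies Talagrand's transport inequality with constant $\alpha$, which is equivalent to dimension-free Gaussian concentration. For $\lambda<\alpha$, a theorem of Otto and Villani supplies a log-Sobolev inequality, and recent work then gives a sampler with $d^{o(1)}$ queries. We show that this sufficient condition marks the computational threshold. For every $\lambda>\alpha$ and every sufficiently large constant $\beta$, the query complexity is $d^{1+o(1)}$: every algorithm needs $\Omega(d/\log d)$ adaptive rounds, even with polynomially many queries per round. At $\lambda=\alpha$, where the Otto--Villani bound is void, we show that the proximal sampler needs at most $d^{1/2+o(1)}$ queries. The lower bound rests on a criterion that derives a nearly sharp transport constant from a sequential Gibbs sweep. The upper bound rests on an isoperimetric Harnack inequality for the proximal chain.
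\end{abstract}

\section{Introduction}

For smooth and strongly log-concave targets, OpenAI \cite{openai} showed that sampling takes fewer gradient queries than any fixed power of the dimension. Guo, Yuan, He, Liang, Tao and Chen \cite{guo} then removed convexity. Their proximal sampler uses $d^{o(1)}$ queries from a stationary point whenever the target satisfies a log-Sobolev inequality (LSI) with bounded condition number. Under a Poincar\'e inequality (PI), the same sampler is subpolynomial from a warm start, but its bound from a global minimizer is $d^{1+o(1)}$. They ask for better initializations under PI and about inequalities lying between the two.

The best-known inequality in this range is Talagrand's transport inequality $\Tt$ \cite{talagrand}:
\[
 \text{LSI}\ \Longrightarrow\ \Tt\ \Longrightarrow\ \text{PI}.
\]
It is the tool that controls the implementation error in the LSI analysis of \cite{guo}. It is also equivalent to Gaussian concentration of all product powers of the target \cite{gozlan09}. The usual explanation for slow cold starts under PI is that the target may have exponential tails, and $\Tt$ excludes these. This leads to the question we address: \emph{is dimension-free Gaussian concentration enough to sample with subpolynomially many queries from a cold start?}

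The answer depends on the ratio between the negative curvature $\lambda$ of the potential and the transport constant $\alpha$. Otto and Villani \cite{ov} proved that $\Tt$ implies LSI when $\lambda<\alpha$. We show that the dimension exponent jumps from zero to one as this ratio crosses one.

\paragraph{Contributions.}
Write $\kappa=\beta/\alpha$ and $\theta=\lambda/\alpha-1$.
\begin{itemize}[leftmargin=*]
\item For every $\theta>0$ and every fixed $\kappa\ge C\max\{1,1/\theta\}$, sampling under $\Tt$ takes $\Omega(d/\log d)$ rounds of polynomially many queries (Theorem~\ref{thm:lower}). The hard potentials have a single, known stationary point. At a larger constant ratio $\lambda/\alpha$, the bound persists when the mean is also known (Theorem~\ref{thm:even}). The largest earlier lower bound we know of, under any of these inequalities at bounded condition number and constant accuracy, is $\exp((\log d)^{1/2-o(1)})$ \cite{zouwang}.
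\item From a start with R\'enyi divergence at most $B$, the proximal sampler uses $\kappa\Psi$ queries up to subpolynomial factors (Theorem~\ref{thm:upper}), where
\begin{equation}\label{eq:psi}
 \Psi=\Psi(B,\theta)=
 \begin{cases}
 \min\{\sqrt B,\,1/|\theta|\},&\theta<0,\\
 \sqrt B+\min\{\theta,1\}\,B,&\theta\ge0.
 \end{cases}
\end{equation}
At the threshold this replaces the factor $B$ given by PI with $\sqrt B$. Below it, the factor $\theta^{-2}$ given by the Otto--Villani LSI becomes $|\theta|^{-1}$.
\end{itemize}

\paragraph{Technical overview.}
Our hard target contains a chain of about $d/\log d$ hidden coordinates. Each coordinate rests near zero until its predecessor has moved, and is then pulled to a distant location. An algorithm must discover these directions one at a time. Quadratic transport cost is blind to this ordering, because successive moves in orthogonal directions cost the same as one simultaneous move. We turn this observation into a criterion for $\Tt$ (Lemma~\ref{lem:sweep}).

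The threshold is visible in the quadratic form $\sum_j(t_j^2/2-Jt_{j-1}t_j)$. Each coordinate has conditional curvature $1$, which becomes the transport constant. The smallest eigenvalue is about $1-2J$, and a displacement propagates along the chain when $J>1$. Propagation therefore begins at $\lambda=\alpha$.

For the upper bound, $\Tt$ shows that enlarging a small set by $r$ multiplies its mass by roughly $\e^{\alpha r^2/2}$. A Harnack inequality shows that moving the starting point by $r$ costs a likely event a factor no worse than roughly $\e^{-\lambda r^2/2+\sqrt\lambda r}$. At the threshold the quadratic terms cancel, and the linear term drives mixing.

\section{Background and main results}

\paragraph{Assumption on the target distribution.}
We take $d\ge2$ and $\pi\propto\e^{-V}$ with $V\in C^2(\R^d)$ and
\begin{equation}\label{eq:curv}
 -\lambda I\preceq\nabla^2V\preceq\beta I,\qquad 0\le\lambda\le\beta.
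\end{equation}
Upper bounds use gradient queries only. Lower bounds apply to randomized algorithms with unrestricted computation, and a query at $x$ may return $V(x)$ and all derivatives of $V$ at $x$. The queries in a \emph{round} may depend on the answers from all earlier rounds. Budgets hold on every execution.

\paragraph{Notations and definitions.}
We write $\TV$, $\KL$ and $W_2$ for total variation, relative entropy and quadratic Wasserstein distance, and $D_2=\log(1+\chi^2)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put $\theta_\pm=\max\{\pm\theta,0\}$. The letters $c,C$ denote positive universal constants.

\subsection{The proximal sampler}
One step of the proximal sampler \cite{lst} with step size $\tau$ draws $y\sim\N(x,\tau I)$ and then draws $x'$ from the density proportional to $\exp(-V(x')-\norm{x'-y}^2/(2\tau))$. Its kernel $P$ preserves $\pi$. Under $\alpha$-PI, that is, $\operatorname{Var}_\pi f\le\alpha^{-1}\E_\pi\norm{\nabla f}^2$, we have \cite[Thm.~4]{ccsw}
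\begin{equation}\label{eq:chi}
 \chi^2(\mu P^N\Vert\pi)\le(1+\alpha\tau)^{-2N}\chi^2(\mu\Vert\pi).
\end{equation}

\subsection{Functional inequalities}
\begin{definition}
The law $\pi$ satisfies $\alpha$-$\Tt$ if $W_2^2(\mu,\pi)\le(2/\alpha)\KL(\mu\Vert\pi)$ for every law $\mu$.
\end{definition}
We use three standard facts \cite{talagrand,ov,cordero}. An $\alpha$-strongly log-concave law on a convex subset of an affine subspace satisfies $\alpha$-$\Tt$. Products preserve $\alpha$-$\Tt$. Finally, $\alpha$-$\Tt$ implies $\alpha$-PI, and hence $\alpha\le\beta$ by \cite[Lem.~18]{guo}.

\subsection{Sampling guarantees and lower bounds}
Let $\mathcal T_d(\alpha,\lambda,\beta)$ be the class of targets that satisfy \eqref{eq:curv} and $\alpha$-$\Tt$ and whose potential has a global minimum at $0$. Let $Q(d)$ be the smallest number of gradient queries that achieves TV error $1/10$ on this class.

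\begin{theorem}[The threshold]\label{thm:main}
There is a universal constant $C_*$ such that the following holds for fixed $0<\alpha\le\beta$ and $0\le\lambda\le\beta$, as $d\to\infty$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\lambda<\alpha$, then $Q(d)\le d^{o(1)}$.
\item If $\lambda=\alpha$, then $Q(d)\le d^{1/2+o(1)}$.
\item If $\lambda>\alpha$ and $\kappa\ge C_*\max\{1,1/\theta\}$, then $\Omega(d/\log d)\le Q(d)\le d^{1+o(1)}$.
\end{enumerate}
\end{theorem}

Part (a) and the upper bound in (c) already follow from \cite{ov,guo}. Part (b) and the lower bound in (c) come from the next two theorems.

\begin{theorem}[Sampling near the threshold]\label{thm:upper}
Let $\pi$ satisfy \eqref{eq:curv} and $\alpha$-$\Tt$. Suppose we are given one sample from $\mu_0$ and a number $B\ge1$ with $D_2(\mu_0\Vert\pi)\le B$. For every $\nu>0$ and $0<\varepsilon<1/4$, one can sample within TV distance $\varepsilon$ of $\pi$ using at most
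\[
 C_\nu\,\kappa\,\Psi(B,\theta)\,(d+\kappa+B+\varepsilon^{-1})^\nu
\]
gradient queries, where $C_\nu$ depends only on $\nu$.
\end{theorem}

\begin{theorem}[Lower bound above the threshold]\label{thm:lower}
Let $\kappa\ge C_*$ and $\lambda\ge\alpha(1+C_*/\kappa)$. An algorithm that makes at most $q\ge1$ queries per round and has TV error at most $1/2$ on $\mathcal T_d(\alpha,\lambda,\beta)$ needs at least
\[
 \left\lfloor\frac{c\,d}{\kappa^9\log(dq)}\right\rfloor
\]
rounds. This remains true for $C^\infty$ potentials with $\langle\nabla V(x),x\rangle\ge c\beta\norm x^2$ for all $x$.
\end{theorem}

\begin{theorem}[Knowing the mean does not suffice]\label{thm:even}
There is a universal $\kappa_0$ such that, for $\kappa\ge\kappa_0$, an algorithm with $q$ queries per round and TV error at most $1/2$ on the even targets in $\mathcal T_d(\alpha,\beta,\beta)$ needs at least $\lfloor cd/\log(dq)\rfloor$ rounds.
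\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \cite[Prop.~19]{guo}, under $\alpha$-PI the Gaussian with covariance $(2\beta)^{-1}I$ centered at a global minimizer has $D_2\le\frac d2\log(2\e\kappa)$. Theorem~\ref{thm:upper} with this $B$ gives the three upper bounds. Theorem~\ref{thm:lower} with $q=1$ gives the lower bound.
\end{proof}

\paragraph{Interpretation.}
If $\beta$ may be any constant, the worst-case dimension exponent is zero for $\lambda<\alpha$ and one for $\lambda>\alpha$. Above the threshold, Gaussian concentration thus gives no better exponent than PI. In particular, no choice of initialization removes the factor $d$ in the cold-start PI bound of \cite{guo}, even for unimodal targets that satisfy $\Tt$.

\section{The proximal sampler near the threshold}\label{sec:upper}

The mixing analysis uses only the lower bound on the Hessian. Its first ingredient describes how the probability of an event depends on the starting point. The limiting constant must be exactly $\lambda$, since the argument at the threshold cannot absorb a constant-factor loss.

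\begin{lemma}[Isoperimetric Harnack inequality]\label{lem:harnack}
Let $\nabla^2V\succeq-\lambda I$ and $0<\lambda\tau<1$. If $f:\R^d\to[0,1]$ is measurable and $0<\E_\pi f<1$, then for every $k\ge1$ the function $\Phi^{-1}\circ P^kf$ is $L_k$-Lipschitz, where
\[
 L_k^2=\frac{\lambda}{1-(1-\lambda\tau)^{2k}}.
\]
\end{lemma}

Combined with $\Tt$, this shows that few starting points are likely to land in a given small set. Put $p_*=\Phi(1)$.

\begin{lemma}[Escape from small sets]\label{lem:gain}
There is a universal $w_0\ge100$ with the following property. Let $\pi$ satisfy $\alpha$-$\Tt$ and $\nabla^2V\succeq-\lambda I$, with $\lambda\ge\alpha/2$ and $\lambda\tau\le1/2$. Let $w_0\le w\le B$ and $\theta\sqrt w\le1/4$, and set
\[
 k=\lceil\log(4B)/(\lambda\tau)\rceil,\qquad \Gamma=\tfrac12\sqrt w+\theta_-w.
\]
If $0\le f\le1$ and $\E_\pi f\le\e^{-w}/2$, then $\pi(P^kf\ge p_*)\le\e^{-\Gamma}\E_\pi f$.
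\end{lemma}

Roughly, a log-density of size $w$ drops by order $\Gamma$ every $k$ steps. This gives the following bound.

\begin{proposition}[Mixing of the exact chain]\label{prop:mix}
Let $\pi$ satisfy $\alpha$-$\Tt$ and $\nabla^2V\succeq-\lambda I$, with $\lambda\ge\alpha/2$ and $\lambda\tau\le1/2$. Let $D_2(\mu_0\Vert\pi)\le B$, $B\ge1$ and $0<\varepsilon<1$. Then $\TV(\mu_0P^N,\pi)\le\varepsilon$ for all
\[
 N\ge\frac{C\,\Psi(B,\theta)}{\alpha\tau}\log^3\frac{16B}\varepsilon .
\]
\end{proposition}

The proofs are in Appendix~\ref{app:upper}. Appendix~\ref{app:param} inserts this bound into the implementation of \cite{guo} and obtains Theorem~\ref{thm:upper}.

\section{Transport inequalities from Gibbs sweeps}

Our hard targets cannot have a good LSI, so their transport inequality needs another source.

\begin{definition}
An \emph{update} is a Markov kernel that resamples $x$ from $\pi(\,\cdot\mid\xi(x))$, where $\xi$ is a Borel map into a Polish space. A \emph{sweep with constant $m$} is a finite sequence of updates, with maps $\xi_1,\xi_2,\dots$, such that
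\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item all their conditional laws satisfy $m$-$\Tt$, and
\item there are mutually orthogonal subspaces $E_1,E_2,\dots$ such that each fiber of $\xi_i$ lies in a translate of $E_i$.
\end{enumerate}
\end{definition}

Condition (ii) is automatic for a single update. Fibers may be single points, so an update may act inside a given set and do nothing outside it.

\begin{lemma}[Sweep criterion]\label{lem:sweep}
Let $S$ be a composition of sweeps with constants $m_1,\dots,m_r$. Suppose that $S(x,\cdot)\ge(1-\iota)\pi_*$ for all $x$, for some law $\pi_*$ and some $\iota\in(0,1)$. Then $\pi$ satisfies $\alpha$-$\Tt$ with
\[
 \frac1\alpha=\frac1{(1-\sqrt\iota)^2}\sum_{i=1}^r\frac1{m_i}.
\]
\end{lemma}
\begin{proof}
Write $H(\mu)=\KL(\mu\Vert\pi)$, and assume it is finite. For an update $T$ with map $\xi$, the chain rule gives
\[
 H(\mu)-H(\mu T)=\E_\mu\KL\bigl(\mu(\,\cdot\mid\xi)\,\Vert\,\pi(\,\cdot\mid\xi)\bigr).
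\]
Couple the two conditional laws optimally within each fiber, using a measurable selection. If the update belongs to a sweep with constant $m$, we obtain $X\sim\mu$ and $X'\sim\mu T$ in a common fiber, with $\E\norm{X-X'}^2\le(2/m)(H(\mu)-H(\mu T))$.

Glue these couplings along the $i$th sweep. The displacements are orthogonal, so their squared lengths add. The entropy drops also add, to a total $\Delta_i$. The sweep therefore moves the law by at most $\sqrt{2\Delta_i/m_i}$ in $W_2$. Since $\sum_i\Delta_i\le H(\mu)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:onesweep}
 W_2(\mu,\mu S)\le\Bigl(2H(\mu)\sum_im_i^{-1}\Bigr)^{1/2}.
\end{equation}

Write $S=(1-\iota)\pi_*+\iota S'$ with $S'$ a Markov kernel. Since $\pi S=\pi$, joint convexity and data processing give $H(\mu S)\le\iota\KL(\mu S'\Vert\pi S')\le\iota H(\mu)$. Apply \eqref{eq:onesweep} to each $\mu S^n$ and sum the geometric series. The claim follows because $\mu S^n\to\pi$ in TV and $W_2$ is lower semicontinuous.
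\end{proof}

\section{Hard targets above the threshold}\label{sec:lower}

\subsection{A chain with a propagating front}
Fix $0<\delta\le1/100$ and a large universal constant $C_0\ge8$. Set
\[
 \gamma=C_0/\delta,\qquad\eta=\delta/\gamma,\qquad J=1+10\delta.
\]
Choose three smooth functions on $\R$. The constants $C$ in their description do not depend on $C_0$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item The one-site potential $U$ has $U(0)=U'(0)=0$ and $1\le U''\le\gamma$. Moreover, $U''=\gamma$ outside $(2\eta,1)$ and $U''=1$ on $[3\eta,1-\eta]$.
\item The saturation $s$ has $s(t)=t$ on $[-\delta,1+\delta]$, $0\le s'\le1$ and $|s''|\le C/\delta$. Moreover, $s'=0$ outside $[-2\delta,1+2\delta]$. Thus $-2\delta\le s\le1+2\delta$.
\item The mask $p$ has $p(t)=t$ on $[-\eta,\eta]$ and vanishes outside $[-2\eta,2\eta]$. Moreover, $|p|\le2\eta$, $|p'|\le C$ and $|p''|\le C/\eta$.
\end{itemize}
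For $t\in\R^K$, with the boundary value $t_0=1$, define
\[
 \cV(t)=\sum_{j=1}^KU(t_j)-J\sum_{j=1}^K\bigl[s(t_{j-1})s(t_j)-p(t_{j-1})p(t_j)\bigr],
 \qquad \cF(t)=\cV(t)-\frac\gamma2\norm t^2 .
\]
The mask cancels the interaction between two neighbors when both are near zero.

\begin{lemma}[Geometry of the chain]\label{lem:chain}
For $C_0$ large enough, the following hold for every $K\ge1$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Everywhere, $-(1+20\delta)I\preceq\nabla^2\cV\preceq\frac32\gamma I$ and $\partial_j^2\cV\ge1$. On $[1,\infty)^K$, $\nabla^2\cV\succeq\frac\gamma2I$.
\item If $t_{j-1}\ge1$, the minimizer of $t_j\mapsto\cV(t)$ lies in $[1+\eta,3/2]$, whatever the other coordinates are.
\item $\cF(0)=0$, $|\partial_j\cF|\le2\gamma$ and $\norm{\nabla^2\cF}\le2\gamma$. Row $j$ of $\nabla^2\cF$ vanishes when $|t_j|\ge2$.
\item If $k\ge1$ and $|t_j|\le\eta$ for all $j\ge k$, then $\cF(t)=\cF(t_1,\dots,t_k,0,\dots,0)$.
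\end{enumerate}
\end{lemma}

\subsection{Hiding the chain}
For a small universal $c_1\in(0,1)$, put
\begin{equation}\label{eq:scales}
 \rho=\sqrt{d/\gamma},\qquad R=\frac{\sqrt{6\log(dq)}}\eta,\qquad\sigma=c_1\eta,\qquad K=\left\lfloor\frac{\sigma^2\rho^2}{R^2}\right\rfloor .
\end{equation}
We may assume $K\ge1$, since otherwise the lower bound is empty. Then $K\le d/2$ and $d\ge\delta^{-9}$. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[1/2,4]$ and is supported in $[1/4,5]$. Given orthonormal vectors $v_1,\dots,v_K$, write $x=\sum_jy_jv_j+z$ with $z$ orthogonal to all of them. Define
\begin{equation}\label{eq:hard}
 V(x)=\frac\gamma2\norm x^2+\chi(\norm x/\rho)\,F(x),\qquad F(x)=R^2\cF(y/R).
\end{equation}
Let $\mathcal S=\{z:\rho/2\le\norm z\le2\rho\}$ and $\Omega_*=\{x:z\in\mathcal S,\ y\in[R,2R]^K\}$.

\begin{proposition}[Properties of the target]\label{prop:target}
The potential \eqref{eq:hard} satisfies
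\[
 -(1+21\delta)I\preceq\nabla^2V\preceq2\gamma I,\qquad\langle\nabla V(x),x\rangle\ge\tfrac\gamma2\norm x^2.
\]
Its Gibbs law satisfies $\Tt$ with constant $(1+5\delta)^{-1}$, and $\pi(\Omega_*)\ge1-1/d$.
\end{proposition}

\begin{proposition}[One direction per round]\label{prop:hide}
Let $v_1,\dots,v_K$ be a uniformly random orthonormal family. An algorithm with fewer than $K$ rounds of $q$ queries outputs a point of $\Omega_*$ with probability at most $1/d$.
\end{proposition}

The lemma and both propositions are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C_*=300C_0$ and $\delta=3C_0/\kappa\le1/100$. Replacing $V(x)$ by $V(\sqrt a\,x)$ multiplies the curvature bounds and the $\Tt$ constant by $a$. With $a=\alpha(1+5\delta)$, the $\Tt$ constant becomes $\alpha$, and
\[
 a(1+21\delta)\le\alpha(1+28\delta)\le\lambda,\qquad 2a\gamma\le3C_0\alpha/\delta=\beta.
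\]
The rescaled targets thus belong to $\mathcal T_d(\alpha,\lambda,\beta)$ and satisfy $\langle\nabla V(x),x\rangle\ge\beta\norm x^2/6$. By the two propositions, an algorithm with fewer than $K$ rounds has average TV error at least $1-2/d>1/2$. Finally, $\gamma=\kappa/3$ and $\eta=9C_0/\kappa^2$, so \eqref{eq:scales} gives $K=\lfloor cd/(\kappa^9\log(dq))\rfloor$.
\end{proof}

Theorem~\ref{thm:even} follows by replacing each hidden coordinate with the norm of a hidden block (Appendix~\ref{app:even}).

\section{Conclusions and Discussions}

Dimension-free Gaussian concentration gives subpolynomial sampling from a cold start as long as it is stronger than the negative curvature of the potential. Once it is weaker by any fixed margin, and the condition number is a large enough constant, nearly linearly many sequential rounds are necessary.

Two points are not settled here. We do not show that the exponent $1/2$ at $\lambda=\alpha$ is optimal. Also, for a prescribed $\kappa$, the lower bound starts at $\lambda/\alpha=1+C_*/\kappa$. The dimension exponent is undetermined in the window $1\le\lambda/\alpha<1+C_*/\kappa$, and for $\lambda\ge\alpha$ when $\kappa<C_*$. It would also be interesting to locate the threshold when the mean is supplied. Theorem~\ref{thm:even} shows only that it is finite.

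\begin{thebibliography}{99}\small
\bibitem{east} D.~Aldous and P.~Diaconis. The asymmetric one-dimensional constrained Ising model: rigorous results. \emph{J. Stat. Phys.}, 2002.
\bibitem{bl} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 1996.
\bibitem{bgl} S.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 2001.
\bibitem{bsa} J.~Bok, W.~Su and J.~Altschuler. Shifted interpolation for differential privacy. \emph{ICML}, 2024.
\bibitem{ccl} E.~Carlen, D.~Cordero-Erausquin and E.~Lieb. Asymmetric covariance estimates of Brascamp--Lieb type and related inequalities for log-concave measures. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.}, 2013.
\bibitem{cdhs} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
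\bibitem{cg} P.~Cattiaux and A.~Guillin. On quadratic transportation cost inequalities. \emph{J. Math. Pures Appl.}, 2006.
\bibitem{ccsw} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{celsz} S.~Chewi, M.~Erdogdu, M.~Li, R.~Shen and M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{COLT}, 2022.
\bibitem{cordero} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 2002.
\bibitem{dogariu} E.~Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
\bibitem{gll} S.~Gopi, Y.~T. Lee and D.~Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.
\bibitem{gozlan09} N.~Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. \emph{Ann. Probab.}, 2009.
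\bibitem{gozlan12} N.~Gozlan. Transport-entropy inequalities on the line. \emph{Electron. J. Probab.}, 2012.
\bibitem{guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem{hezhang} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. \emph{COLT}, 2025.
\bibitem{kru} S.~Kudekar, T.~Richardson and R.~Urbanke. Threshold saturation via spatial coupling. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{ledoux} M.~Ledoux. From concentration to isoperimetry: semigroup proofs. \emph{Contemp. Math.} 545, 2011.
\bibitem{lst} Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{ls} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 1993.
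\bibitem{marton} K.~Marton. Measure concentration for Euclidean distance in the case of dependent random variables. \emph{Ann. Probab.}, 2004.
\bibitem{milman} E.~Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math. J.}, 2010.
\bibitem{nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
\bibitem{ov} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 1997.
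\bibitem{zs} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\bibitem{zouwang} Z.~Zou and M.~Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.
\end{thebibliography}

\appendix
\section{Related Work}

Zhou and Suzuki \cite{zs} proved a superpolylogarithmic lower bound under strong log-concavity and an $\Omega(\kappa)$ bound under LSI. Zou and Wang \cite{zouwang} determined the complexity $\exp((\log d)^{1/2+o(1)})$ under LSI and under PI with a warm start. For well-conditioned strongly log-concave targets, the number of parallel rounds is logarithmic \cite{dogariu}. The exponential bound of \cite{hezhang} assumes no functional inequality. Upper bounds under Lata\l a--Oleszkiewicz inequalities, a different scale between PI and LSI, appear in \cite{celsz,ccsw}.

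One-dimensional laws that satisfy $\Tt$ but no LSI were constructed in \cite{cg,gozlan12}. They do not give query lower bounds. Lemma~\ref{lem:sweep} descends from Talagrand's tensorization argument \cite{talagrand} and from Marton's use of a Gibbs sampler to prove transport inequalities under weak dependence \cite{marton}. Our chain is strongly dependent, and we use a minorization for one ordered sweep instead. The propagating front is inspired by the East model \cite{east} and by spatial coupling \cite{kru}. Revealing one random direction per round is the method of \cite{nem,cdhs}, and a radial cutoff like ours is used in \cite{zs}.

Combining concentration with a curvature lower bound is a theme of \cite{wang,milman,ledoux}, where concentration must strictly dominate curvature. For the Langevin diffusion, a rate of order $|\theta|$ below the threshold, up to a logarithm, can also be read off from the entropy--transport estimate of \cite{bgl}. Lemma~\ref{lem:harnack} is the proximal analogue of an inequality of Bakry and Ledoux \cite{bl}. Related one-step and iterated estimates occur in Gaussian differential privacy \cite{gll,bsa}. The profile in the proof of Proposition~\ref{prop:mix} is that of Lov\'asz and Simonovits \cite{ls}.

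\section{Proofs for the mixing analysis}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
Put $\mathcal I=\varphi\circ\Phi^{-1}$. If a centered real random variable $\psi$ has a $1$-strongly log-concave law, then every event $A$ satisfies
\begin{equation}\label{eq:bathtub}
 \E[\psi\mathbf 1_A]\le\mathcal I(\Pr A).
\end{equation}
Indeed, by the one-dimensional case of Caffarelli's contraction theorem, $\psi=T(G)$ with $G$ standard normal and $T$ increasing and $1$-Lipschitz. Among events of a given probability, the left side is largest for $A=\{G>u\}$. Since $G-T(G)$ is centered and nondecreasing in $G$, we have $\E[T(G)\mathbf 1_{G>u}]\le\E[G\mathbf 1_{G>u}]=\varphi(u)$.

\emph{One tilted family.} Let $X$ have density proportional to $\e^{\langle\vartheta,x\rangle-W(x)}$, where $\nabla^2W\succeq mI$ and $m>0$. Put $\bar f(\vartheta)=\E f(X)$. Assume that $\Phi^{-1}\circ f$ is $L$-Lipschitz, where $L=\infty$ means no assumption. For a unit vector $e$, let
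\[
 M=\partial_e\bar f=\operatorname{Cov}(f(X),\langle e,X\rangle),\qquad D=\E\,\mathcal I(f(X)).
\]
Take an independent standard normal $Z$ and let $A=\{\Phi(Z)\le f(X)\}$. Then $\Pr A=\bar f$, $\E[\langle e,X-\E X\rangle\mathbf 1_A]=M$ and $\E[-Z\mathbf 1_A]=D$. For $a^2+b^2=1$, the variable $a\sqrt m\langle e,X-\E X\rangle-bZ$ is centered, and it is $1$-strongly log-concave by Pr\'ekopa's theorem. Optimizing \eqref{eq:bathtub} over $(a,b)$ gives
\[
 mM^2+D^2\le\mathcal I(\bar f)^2.
\]
For finite $L$, the asymmetric Brascamp--Lieb inequality \cite{ccl}, in the form $|\operatorname{Cov}(f,g)|\le m^{-1}\norm{\nabla g}_\infty\E\norm{\nabla f}$, gives $|M|\le LD/m$. In either case $M^2(m+m^2L^{-2})\le\mathcal I(\bar f)^2$. Hence $\Phi^{-1}\circ\bar f$ is $(m+m^2L^{-2})^{-1/2}$-Lipschitz in $\vartheta$.

\emph{Iteration.} Both halves of a proximal step are such families, with $\vartheta$ equal to the input point divided by $\tau$. The conditional draw has $m=\tau^{-1}-\lambda$, so it replaces $L^{-2}$ by $(1-\lambda\tau)^2L^{-2}+\tau(1-\lambda\tau)$. The Gaussian draw, which acts second on functions, has $m=\tau^{-1}$ and adds $\tau$. Thus
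\[
 L_{k+1}^{-2}=(1-\lambda\tau)^2L_k^{-2}+\tau(2-\lambda\tau),\qquad L_0^{-2}=0.
\]
Since $1-(1-\lambda\tau)^2=\lambda\tau(2-\lambda\tau)$, the solution is as stated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $E=\{P^kf\ge p_*\}$, and assume $\pi(E)>0$. By Markov's inequality, $m:=\e^w\pi(E)\le1$. The law $\mu=\e^w\mathbf 1_E\pi+(1-m)\pi$ has density at most $1$ off $E$ and at most $\e^w+1$ on $E$. Therefore
\[
 \KL(\mu\Vert\pi)\le\pi(E)(\e^w+1)\log(\e^w+1)\le m(w+1).
\]
An optimal coupling of $\mu$ and $\pi$ thus transports the part $\e^w\mathbf 1_E\pi$, which has mass $m$, to a submeasure of $\pi$ at quadratic cost at most $2m(w+1)/\alpha$. At least a fraction $1/(w+2)$ of this part travels no farther than $r=\sqrt{2(w+2)/\alpha}$. So the closed $r$-neighborhood $E^r$ satisfies $\pi(E^r)\ge m/(w+2)$.

By Lemma~\ref{lem:harnack}, $P^kf\ge\Phi(1-u)$ on $E^r$, where $u=L_kr$. The hypotheses give $-1/2\le\theta\le1$ and $(1-\lambda\tau)^{2k}\le(4B)^{-2}$, so $1/2\le L_k^2/\alpha\le1+\theta+1/(4B)$. Since $w\le B$,
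\[
 u\ge\sqrt w,\qquad u^2/2\le(1+\theta)w+5.
\]
Using $\Phi(1-u)\ge cu^{-1}\e^{-u^2/2+u}$ and the invariance of $\pi$, we obtain
\[
 \E_\pi f\ge\frac{\e^w\pi(E)}{w+2}\,\Phi(1-u)\ge c\,w^{-3/2}\e^{\sqrt w-\theta w}\,\pi(E).
\]
Because $\theta_+w\le\sqrt w/4$, the right side is at least $\e^\Gamma\pi(E)$ once $w_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Put $\ell=2\log(16B/\varepsilon)$, and note that $\alpha\tau\le1$ and $\Psi\ge1$. If $\theta>1/(4\sqrt{w_0})$, then $\Psi\ge cB$ and \eqref{eq:chi} proves the claim. Assume from now on that $\theta\le1/(4\sqrt{w_0})$. Let $\bar P=P^k$ with $k$ as in Lemma~\ref{lem:gain}, so that $k\le C\ell/(\alpha\tau)$.

\emph{Halving the log-density.} Let $\mu\le\e^b\pi$ be a subprobability measure, where $6w_0\ell\le b\le B+\ell$. Choose
\[
 w=\min\{b/(6\ell),\ 1/(16\theta_+^2)\},
\]
with $1/0=\infty$. This $w$ is admissible in Lemma~\ref{lem:gain}, and $5\le\Gamma\le w$. For $a\ge0$, define
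\[
 G_t(a)=\sup\Bigl\{\int f\d(\mu\bar P^t):\ 0\le f\le1,\ \E_\pi f\le a\Bigr\}\le1.
\]
We have $\bar Pf\le\min\{\bar Pf,p_*\}+(1-p_*)\mathbf 1_{\bar Pf\ge p_*}$. For $a\le\e^{-w}/2$, Lemma~\ref{lem:gain} therefore gives
\[
 G_{t+1}(a)\le p_*G_t(a/p_*)+(1-p_*)G_t(a\e^{-\Gamma}).
\]
We claim that, for all $a\ge0$,
\[
 G_t(a)\le(\e^{b_t}a)^{1/\Gamma},\qquad b_t=\max\{b-t\Gamma/20,\ w+1\}.
\]
At $t=0$ this follows from $G_0(a)\le\min\{1,\e^ba\}$. For $a>\e^{-w}/2$, the claimed bound exceeds one. For smaller $a$, the induction step follows from
\[
 p_*^{1-1/\Gamma}+(1-p_*)/\e\le0.94\le\e^{-1/20}.
\]
At time $t=\lceil20b/\Gamma\rceil$ we have $b_t=w+1$. The set where the density of $\mu\bar P^t$ exceeds $\e^{w+1+\Gamma\ell}$ has $\pi$-measure at most $\e^{-w-1-\Gamma\ell}$. It therefore carries mass at most $\e^{-\ell}$. Since $w+1+\Gamma\ell\le3w\ell\le b/2$, discarding this mass leaves a measure bounded by $\e^{b/2}\pi$.

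The time used is at most $C\ell\Psi$ applications of $\bar P$. Indeed, $b\le2B\ell$ and $b/\Gamma\le2\sqrt{6\ell b}+8\theta_+b$, and for $\theta<0$ we also have $b/\Gamma\le6\ell/|\theta|$.

\emph{Conclusion.} By Markov's inequality, discarding mass at most $\e^{-\ell}$ from $\mu_0$ leaves a measure bounded by $\e^{B+\ell}\pi$. At most $\log_2(B+\ell)\le C\ell$ halvings then bring the bound below $\e^{6w_0\ell}\pi$. The total discarded mass is at most $4B\ell\e^{-\ell}\le\varepsilon/4$. After normalization, the remaining measure has $\chi^2$ divergence at most $2\e^{6w_0\ell}$. By \eqref{eq:chi}, another $C\ell/(\alpha\tau)$ steps bring it within TV distance $\varepsilon/2$ of $\pi$. The total number of steps is at most $C\ell^3\Psi/(\alpha\tau)$, and further steps do not increase the distance.
\end{proof}

\section{Proofs for the lower bound}\label{app:lower}

\subsection{Geometry of the chain}
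\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $s_j=s(t_j)$ and $p_j=p(t_j)$, and similarly for derivatives. Set $t_{K+1}=0$. Then
\begin{equation}\label{eq:partial}
 \partial_j\cV=U'(t_j)-Js_j'(s_{j-1}+s_{j+1})+Jp_j'(p_{j-1}+p_{j+1}).
\end{equation}

(i) We have $\nabla^2\cV=\operatorname{diag}(U''(t_j))+M-JA$. Here $A$ is symmetric and tridiagonal, with zero diagonal and entries $A_{j-1,j}=s'_{j-1}s'_j$, so $\norm A\le2$. The matrix $M$ has diagonal entries $-Js_j''(s_{j-1}+s_{j+1})+Jp_j''(p_{j-1}+p_{j+1})$ and adjacent entries $Jp'_{j-1}p'_j$. The functions $s'',p',p''$ vanish on $(2\eta,1)$. Hence, for $C_0$ large,
\[
 |\xi^{\mathsf T}M\xi|\le\frac C\delta\sum_{j:\,t_j\notin(2\eta,1)}\xi_j^2\le\frac\gamma4\sum_{j:\,t_j\notin(2\eta,1)}\xi_j^2.
\]
On those same coordinates $U''=\gamma$. Thus $\operatorname{diag}(U'')+M$ lies between $I$ and $\frac54\gamma I$, and it is at least $\frac34\gamma I$ on $[1,\infty)^K$. All of (i) follows from $2J-1=1+20\delta$, $2J\le\gamma/4$ and $A_{jj}=0$.

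(ii) If $t_{j-1}\ge1$, then $p_{j-1}=0$ and $s_{j-1}+s_{j+1}\ge1-2\delta$. At $t_j=1+\eta$ we have $s_j'=1$, $p_j'=0$ and $U'(t_j)\le1+5\gamma\eta=1+5\delta$. So \eqref{eq:partial} is at most $1+5\delta-(1+10\delta)(1-2\delta)<0$. At $t_j=3/2$ it equals $U'(3/2)\ge\gamma/2$. The claim follows from convexity in $t_j$.

(iii) Clearly $\cF(0)=0$. Since $|U'(t)-\gamma t|\le\gamma$, \eqref{eq:partial} gives $|\partial_j\cF|\le2\gamma$. The Hessian bound follows from (i). When $|t_j|\ge2$, we have $U''(t_j)=\gamma$ and all derivatives of $s$ and $p$ vanish at $t_j$.

(iv) For $j>k$ we have $U(t_j)=\gamma t_j^2/2$ and $s_{j-1}s_j=p_{j-1}p_j$. All terms of $\cF$ with index $j>k$ therefore vanish, both at $t$ and at the truncated vector.
\end{proof}

\subsection{Curvature and the transport constant}
\begin{proof}[Proof of Proposition~\ref{prop:target}]
\emph{Curvature.} Lemma~\ref{lem:chain}(iii) and $R\sqrt K\le\sigma\rho$ give
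\begin{equation}\label{eq:F}
 \norm{\nabla F}\le2\gamma\sigma\rho,\qquad
 \sup_{\norm x\le5\rho}|F|\le12\gamma\sigma\rho^2,\qquad
 |x^{\mathsf T}\nabla^2F(x)\,x|\le C\gamma\sigma^2\rho^2.
\end{equation}
For the last bound, note that only coordinates with $|y_j|<2R$ contribute. The first two derivatives of $x\mapsto\chi(\norm x/\rho)$ are bounded by $C/\rho$ and $C/\rho^2$. Since $\gamma\sigma=c_1\delta$, a small enough $c_1$ gives
\begin{equation}\label{eq:cutoff}
 \norm{\nabla V(x)-\gamma x}\le\delta\rho,\qquad
 \norm{\nabla^2V-\gamma I-\chi\nabla^2F}\le\delta.
\end{equation}
The matrix $\gamma I+\chi\nabla^2F$ equals $(1-\chi)\gamma I+\chi\nabla^2\cV(y/R)$ in the coordinates $y$ and $\gamma I$ in the coordinates $z$. Lemma~\ref{lem:chain}(i) now gives the Hessian bounds. Since $\nabla V(x)=\gamma x$ for $\norm x\le\rho/4$, \eqref{eq:cutoff} also gives $\langle\nabla V(x),x\rangle\ge(\gamma-4\delta)\norm x^2$.

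\emph{Three sweeps.} Let $\Omega=\{x:z\in\mathcal S,\ \norm y\le3\rho\}$, which contains $\Omega_*$. On $\Omega$ we have $\chi=1$, and so
\begin{equation}\label{eq:product}
 V(x)=\tfrac\gamma2\norm z^2+R^2\cV(y/R).
\end{equation}
Let $S$ be the composition of the following sweeps.
\begin{enumerate}[label=\Alph*.,leftmargin=*,itemsep=2pt]
\item Resample $r=\norm x$ given $\omega=x/\norm x$, assigning any direction to $x=0$. The conditional potential is $V(r\omega)-(d-1)\log r$. Since $r\ge\rho/4$ where $\chi\ne0$, \eqref{eq:F} and \eqref{eq:cutoff} bound its second derivative below by $\gamma-C\gamma\sigma^2-\delta\ge\gamma/2$. This sweep has constant $\gamma/2$.
\item Resample $z$ given $y$. Then, for $j=1,\dots,K$, if $x\in\Omega$, resample $y_j$ given the other coordinates and given $x\in\Omega$. Each conditional is $1$-strongly log-concave, by \eqref{eq:cutoff} for $z$ and by Lemma~\ref{lem:chain}(i) for $y_j$. The moves are orthogonal, so this sweep has constant $1$.
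\item If $x\in\Omega_*$, resample $y$ given $z$ and given $x\in\Omega_*$. By Lemma~\ref{lem:chain}(i), this sweep has constant $\gamma/2$.
\end{enumerate}

\emph{Minorization.} An $m$-strongly log-concave density $g$ on an interval, with mode $a$, satisfies $g(t+u)\le\e^{-mu^2/2}g(t)$ for $t\ge a$ and $u\ge0$. Its mass beyond $a+u$ is therefore at most $\e^{-mu^2/2}$, and likewise on the left.

Start from any point. In sweep A, the derivative of the conditional potential at $3\rho/2$ is at least $(\frac32\gamma-\delta-\frac23\gamma)\rho>0$. So the mode is below $3\rho/2$, and the result satisfies $\norm y\le2\rho$ except with probability $\e^{-d/16}$.

By \eqref{eq:F}, the conditional law of $z$ has density at most $\e^{24\sigma d}$ with respect to $\N(0,\gamma^{-1}I_{d-K})$. Since $K\le d/2$, Gaussian concentration bounds the Gaussian mass outside $\mathcal S$ by $2\e^{-d/100}$. As $\sigma\le10^{-4}$, the new $z$ lies in $\mathcal S$ except with probability $2\e^{-d/200}$.

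Suppose that these steps succeeded and that $y_1,\dots,y_{j-1}$ have landed in $[R,2R]$. Then $\norm y^2\le4\rho^2+4KR^2\le5\rho^2$, so the interval on which $y_j$ is resampled contains $[R,2R]$. By Lemma~\ref{lem:chain}(ii), with $t_0=1$ when $j=1$, the mode lies in $[(1+\eta)R,3R/2]$. Thus $y_j$ lands in $[R,2R]$ except with probability $2\e^{-\eta^2R^2/2}\le2d^{-3}$.

The total failure probability is at most $1/d$. By \eqref{eq:product}, conditionally on success, $z$ has the Gaussian law restricted to $\mathcal S$, and sweep C draws $y$ independently of $z$. The final point then has law $\pi_*=\pi(\,\cdot\mid\Omega_*)$. Hence $S(x,\cdot)\ge(1-1/d)\pi_*$ for every $x$.

Since $\pi=\pi S$, this gives $\pi(\Omega_*)\ge1-1/d$. Lemma~\ref{lem:sweep} gives $\Tt$ with inverse constant
\[
 (1-d^{-1/2})^{-2}(1+4/\gamma)\le1+5\delta.\qedhere
\]
\end{proof}

\subsection{The oracle argument}
\begin{proof}[Proof of Proposition~\ref{prop:hide}]
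Let $V_k$ be the potential \eqref{eq:hard} with the arguments of $\cF$ of index greater than $k$ replaced by zero. It depends only on $v_1,\dots,v_k$. Run the algorithm with round $k$ answered according to $V_k$, extending its decision rules arbitrarily to transcripts on which they are undefined. Treat its output as a query in one further round, whose index is at most $K$.

The queries in round $k$ are determined by the random seed and $v_1,\dots,v_{k-1}$. Given these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $d/2$. For a query with $\norm x\le5\rho$, the spherical cap bound gives
\begin{equation}\label{eq:cap}
 \Pr\bigl(|\langle v_j,x\rangle|\ge\eta R\bigr)\le2\exp\Bigl(-\frac{d\,\eta^2R^2}{100\rho^2}\Bigr)\le2(dq)^{-6}.
\end{equation}
There are at most $qK^2$ pairs of a query and an index. So with probability at least $1-1/d$, for every $k$, each query in round $k$ either has $\norm x>5\rho$ or has $|y_j|<\eta R$ for all $j\ge k$.

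On this event, $V$ and $V_k$ agree in a neighborhood of each query in round $k$, by the support of $\chi$ or by Lemma~\ref{lem:chain}(iv). By induction on $k$, the run against $V$ with the same seed is identical. Its output has $\norm x>5\rho$ or $|y_K|<\eta R$, so it lies outside $\Omega_*$.
\end{proof}

\section{The construction with a known mean}\label{app:even}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Fix $\delta=1/100$, so that $\gamma\ge800$ and $\eta$ are universal. Keep the scales \eqref{eq:scales}, and put $m=\lceil\eta^2R^2\rceil$. Then $m\ge4$ and $Km\le d/2$. Choose $K$ uniformly random, mutually orthogonal subspaces of dimension $m$. Let $x_j$ be the projection of $x$ on the $j$th subspace, and put $y_j=\norm{x_j}$ and $z=x-\sum_jx_j$.

For a small universal $t_*<\eta$, take a smooth $\phi$ on $[0,\infty)$ that is constant near zero, equals $t$ for $t\ge t_*$, and satisfies $0\le\phi'\le1$ and $|\phi''|\le C/t_*$. Define $V$ by \eqref{eq:hard}, now with
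\[
 F(x)=R^2\cF\bigl(\phi(y_1/R),\dots,\phi(y_K/R)\bigr).
\]
This potential is smooth and even. By the chain rule and Lemma~\ref{lem:chain}(iii), $\norm{\nabla^2F}\le C\gamma/t_*$. The bounds \eqref{eq:F} also remain valid. Indeed, $|F(0)|\le Jt_*R^2$, and the terms involving $\phi''$ contribute at most $C\gamma t_*R^2$ per block to $x^{\mathsf T}\nabla^2F\,x$. Hence \eqref{eq:cutoff} holds, the origin is the unique stationary point, and $\nabla^2V$ is bounded by a universal constant.

\emph{Transport.} Define $\Omega$ and $\Omega_*$ as before, in terms of the new $y$. Sweep A and the update of $z$ are unchanged. In sweep B, resample each radius $y_j$ given the direction of $x_j$ and everything else. Its conditional potential is $\gamma y_j^2/2+F-(m-1)\log y_j$. For $y_j\ge t_*R$, the second derivative is at least $\partial_j^2\cV\ge1$. For $y_j<t_*R$, it is at least $\eta^2/(2t_*^2)-C\gamma/t_*$, which exceeds one for small $t_*$.

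If $y_{j-1}\ge R$, or $j=1$, the mode still lies in $[(1+\eta)R,3R/2]$. The logarithmic term only lowers the derivative at the left endpoint, and the derivative at the right endpoint is at least $\gamma R/2-\eta^2R>0$. In sweep C, resample all radii in $[R,2R]^K$ given $z$ and the directions. The logarithmic terms are convex, so its constant is still $\gamma/2$.

Add a fourth sweep that, on $\Omega_*$, resamples the direction of each $x_j$. Each conditional is uniform on a sphere with Ricci curvature $(m-2)/y_j^2\ge\eta^2/8$. By the Bakry--\'Emery criterion and \cite{ov}, it satisfies $\Tt$ with this constant for the geodesic distance, and hence for the Euclidean distance.

The failure probabilities are as before, and on success the final law is $\pi(\,\cdot\mid\Omega_*)$. Thus $\pi(\Omega_*)\ge1-1/d$, and Lemma~\ref{lem:sweep} gives $\Tt$ with a universal constant. After rescaling, the targets lie in $\mathcal T_d(\alpha,\beta,\beta)$ for all $\kappa\ge\kappa_0$.

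\emph{Queries.} Condition on the seed and the first $k-1$ subspaces, and let $x$ be a query in round $k$ with $\norm x\le5\rho$. For $j\ge k$, the variable $y_j$ is distributed as a $5\rho$-Lipschitz function of a uniform unit vector in dimension at least $d/2$. Its mean is at most $5\rho\sqrt{2m/d}\le\eta R/2$. Concentration on the sphere gives
\[
 \Pr(y_j\ge\eta R)\le\exp(-\gamma\eta^2R^2/800)\le(dq)^{-6}.
\]
This replaces \eqref{eq:cap}. The proof of Proposition~\ref{prop:hide} then shows that $K=\lfloor cd/\log(dq)\rfloor$ rounds are necessary.
\end{proof}

\section{Parameter selection and query accounting}\label{app:param}

We use the implementation of \cite{guo} in the following form. It combines their Propositions 5, 7 and 8 with their Lemmas 12 and 17. In their notation, the parameters are $\gamma=a$, $K=\lceil5/a\rceil$ and $\omega=1/(1000(K+2))$.

\begin{proposition}[Implementation \cite{guo}]\label{prop:impl}
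For each $a\in(0,1)$ there are constants $C_a,n_a$ with the following property. Let $\pi$ satisfy \eqref{eq:curv} and $\alpha$-PI, let $D_2(\mu_0\Vert\pi)\le B$, and let $n\ge\max\{d,n_a,\kappa(B+1)^2\}$. Form $\Pi$ and $\Lambda_0$ from $\pi$ and $\mu_0$ by applying $x\mapsto\sqrt\beta x$ and appending $n-d$ independent standard normal coordinates. Let $P$ be the proximal kernel of $\Pi$ with step size $n^{-a}/2$. For every $N\ge1$, there is an algorithm that uses one sample from $\mu_0$ and at most $C_aNn^a$ gradient queries, and whose output law $\widehat\pi$ satisfies
\[
 \TV(\widehat\pi,\pi)\le\TV(\Lambda_0P^N,\Pi)+C_a(Nn^{-4}+n^{-3}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\lambda<\alpha/2$, increase it to $\alpha/2$. This changes $\Psi$ by a factor of at most two. Take $a=\min\{\nu,1\}/9$ and
\[
 n=\bigl\lceil\max\{d,\ n_a,\ \kappa(B+1)^2,\ \varepsilon^{-1}\}\bigr\rceil.
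\]
The padded law $\Pi$ satisfies $\kappa^{-1}$-$\Tt$, and its potential has Hessian at least $-(\lambda/\beta)I$. So $\theta$ is unchanged, as is the initial divergence. Proposition~\ref{prop:mix} gives $\TV(\Lambda_0P^N,\Pi)\le\varepsilon/2$ for an explicit
\[
 N\le C\kappa\Psi\,n^a\log^3(32B/\varepsilon)\le C_\nu\kappa\Psi\,n^{2a}\le C_\nu n^2,
\]
where we used $\kappa\Psi\le2\kappa B\le n$. The remaining error in Proposition~\ref{prop:impl} is at most $C_\nu n^{-2}$. After enlarging $n_a$, it is at most $1/(2n)\le\varepsilon/2$. The number of queries is at most $C_\nu\kappa\Psi n^{3a}$. Since $n\le C_\nu(d+\kappa+B+\varepsilon^{-1})^3$ and $9a\le\nu$, this is the stated bound.
\end{proof}

\end{document}
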